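\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{xspace}

\spnewtheorem*{proofc}{Proof of Corollary 1}{\itshape}{\rmfamily}
\newcommand{\kkm}{{\tt Kernel $k$-means}\xspace}

\begin{document}
\title{One Cluster at a Time: A Short Proof of the Bandwidth Bound for Kernel Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Bandwidth Bound for Kernel Clustering}
\institute{}
\maketitle

\begin{abstract}
Kernel $k$-means with the RBF kernel cannot leave its initial partition when the bandwidth is too small. Ordozgoiti and Belanche Mu\~noz proved that this happens for every bandwidth up to $\Delta^2/\log(3n)$, where $n$ is the number of points and $\Delta$ is the least distance between two of them. In this paper we prove their theorem in a few lines, with $2n$ in place of $3n$. The proof never compares two clusters: it shows that a centroid is at distance less than one from a point exactly when the point belongs to its cluster. Since it needs only a bound on the row sums of the kernel matrix, it also shows that in dimension $d$ the logarithm can be replaced by $3d$. The combined bound is tight up to constant factors in every dimension.
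\keywords{clustering \and kernel k-means \and RBF kernel \and bandwidth \and diagonal dominance.}
\end{abstract}

\section{Introduction}
A standard way to cluster data is Lloyd's algorithm \cite{lloyd}, which alternates between averaging each cluster and sending each point to the nearest average. The clusters it produces are separated by hyperplanes. Running it in the feature space of a kernel removes this restriction, and the resulting method is called \kkm \cite{dhillon04}.

With the Gaussian RBF kernel, the user has to supply a bandwidth $\sigma$. If it is too small, the algorithm simply returns the partition it was given. Ordozgoiti and Belanche Mu\~noz \cite[Theorem 1]{offthegrid} quantified this failure: for $n$ points with minimum distance $\Delta$, no point is ever reassigned if $\sigma\leq\Delta^2/\log(3n)$. Their theorem tells a bandwidth search where it may safely begin.

We make two contributions. The main one is a simpler proof of this theorem, which gives a slightly better constant (section \ref{sec:bound}). It looks at a single cluster and determines the sign of a single difference, and the size of the cluster plays no part in the estimates. The second is a by-product of that proof. The algorithm is also stuck whenever $\sigma\leq\Delta^2/(3d)$, where $d$ is the dimension, and the worst-case threshold has order $\Delta^2/\min\{d,\log n\}$ (section \ref{sec:further}). The proof in section \ref{sec:bound} does not depend on this later material.

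\section{Related work}
The closest work is \cite{offthegrid}, whose appendix contains the only earlier proof of the bound that we know of. It writes out the comparison between the current cluster of a point and a competing one, which involves four kernel sums and two cluster sizes, and replaces it by a chain of stronger sufficient conditions. We keep its starting ingredients, namely the kernel expansion of the distance, the non-negativity of the kernel and the bound on its entries in terms of $\Delta$. The same paper also develops a search algorithm based on approximate exponentiation, a separate topic that we do not treat.

The underlying effect had been observed earlier. Dhillon et al.\ \cite{dhillon05} note that increasing the diagonal of the kernel matrix draws each point towards its own centroid relative to the others. Greene and Cunningham \cite{greene} study the harm that a dominant diagonal does to clustering, and evaluate remedies. For ordinary $k$-means on noisy high-dimensional data, Silva-S\'anchez and Lederman \cite{silva} and Lederman et al.\ \cite{lederman} show that almost all partitions are fixed points with high probability.

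The function $s$ in our proof is, up to scaling, the kernel density estimate of a cluster. Girolami \cite{girolami} and Marin et al.\ \cite{marin} use such estimates to interpret the clustering objective. The volume count in our appendix is a standard device in RBF interpolation \cite{wendland}; see \cite{diederichs} for bounds on kernel matrices that do not depend on the number of points.

\section{Preliminaries}
Let $X\subset\mathbb R^d$ consist of $n\geq2$ points, and let $\Delta$ be the minimum of $\|x-y\|$ over distinct $x,y\in X$. A \textit{$k$-partition} divides $X$ into disjoint non-empty \textit{clusters} $\pi_1,\dots,\pi_k$. Logarithms are natural.

\subsubsection{Kernels:}
The RBF kernel with \textit{bandwidth} $\sigma>0$ is
\[
\kappa(x,y)=\exp\left(-\|x-y\|^2/\sigma\right).
\]
It is positive definite, so $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle$ for a map $\phi$ into an inner-product space. Each $\phi(x)$ is a unit vector because $\kappa(x,x)=1$. The \textit{centroid} of a cluster $\pi$ is
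\[
m_\pi=\frac1{|\pi|}\sum_{y\in\pi}\phi(y).
\]
An iteration of \kkm computes the centroids of the current partition and assigns each $x\in X$ to a cluster $\pi$ that minimizes $\|\phi(x)-m_\pi\|$.

\section{Small bandwidths in Kernel $k$-means}
\label{sec:bound}
For small $\sigma$, the kernel matrix is close to the identity. The sum of the columns indexed by a cluster is therefore close to the indicator function of that cluster. How close does it have to be for every point to stay where it is? An error of $1/2$ turns out to be harmless, and this gives the theorem.

\begin{theorem}
\label{the:bound}
Suppose that $\sigma\leq\Delta^2/\log(2n)$, as is the case when $\sigma\leq\Delta^2/\log(3n)$. Then, in every $k$-partition of $X$, each point is strictly closer in feature space to its own centroid than to any other. Hence \kkm makes no reassignments, however ties are broken.
\end{theorem}
\begin{proof}
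For distinct $x,y\in X$ we have $0\leq\kappa(x,y)\leq e^{-\Delta^2/\sigma}\leq1/(2n)$, so
\begin{equation}
\label{eq:rows}
\sum_{y\in X\setminus\{x\}}\kappa(x,y)\leq\frac12\qquad\text{for all }x\in X.
\end{equation}
Fix a cluster $\pi$, let $s(x)=\sum_{y\in\pi}\kappa(x,y)$, and let $\bar s$ be the mean of $s$ over $\pi$. Since $\langle\phi(x),m_\pi\rangle=s(x)/|\pi|$ and $\|m_\pi\|^2=\bar s/|\pi|$,
\begin{equation}
\label{eq:distance}
\|\phi(x)-m_\pi\|^2=1+\frac{\bar s-2s(x)}{|\pi|}.
\end{equation}
By (\ref{eq:rows}), the values of $s$ on $\pi$ lie in $[1,3/2]$, and so does their mean $\bar s$. On $X\setminus\pi$ they are at most $1/2$. Thus $2s(x)\geq2>\bar s$ if $x\in\pi$, and $2s(x)\leq1\leq\bar s$ if $x\notin\pi$. By (\ref{eq:distance}), each point is at distance less than $1$ from its own centroid and at least $1$ from every other.
\qed
\end{proof}

\section{Further consequences of the proof}
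\label{sec:further}
The hypothesis on $\sigma$ served only to obtain (\ref{eq:rows}). Any other way of checking that inequality leads to the same conclusion.

\subsection{Other kernels}
The argument following (\ref{eq:rows}) applies unchanged to every positive semidefinite kernel matrix with non-negative entries and unit diagonal. If the off-diagonal entries in each row sum to at most $1/2$, then every partition is a fixed point of \kkm. This is a quantitative criterion for the diagonal dominance problem of \cite{greene}.

\subsection{The role of the dimension}
To obtain (\ref{eq:rows}) we allowed all the other points to lie at distance $\Delta$ from $x$. In low dimension there is no room for this, and the dependence on $n$ disappears.

\begin{corollary}
\label{cor:dimension}
The conclusion of Theorem \ref{the:bound} holds whenever
\[
\sigma\leq\frac{\Delta^2}{\min\{3d,\ \log(2n)\}}.
\]
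\end{corollary}
We defer the verification to the appendix. For planar data, for instance, the algorithm is stuck for all $\sigma\leq\Delta^2/6$, whatever the number of points. This is consistent with the example in \cite{offthegrid} showing that $\log n$ is needed. That example contains $n/2+1$ equidistant points, so its dimension is at least $n/2$.

\paragraph{A tight example in every dimension.}
Let $n\geq5$ and $1\leq N<n/2$. As in \cite{offthegrid}, we put one point at minimum distance from all the members of a cluster other than its own. Let $\pi_1$ consist of $N$ unit vectors of $\mathbb R^d$ at mutual distances at least $1$. Let $\pi_2=\{0,Lv,2Lv,\dots,(n-N-1)Lv\}$, where $v$ is a unit vector and $L\geq2$. Then $\Delta=1$. With $\omega=e^{-1/\sigma}$, equation (\ref{eq:distance}) gives
\[
\|\phi(0)-m_{\pi_1}\|^2\leq1-\frac{(N+1)\omega-1}{N},
\qquad
\lim_{L\to\infty}\|\phi(0)-m_{\pi_2}\|^2=1-\frac1{n-N}.
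\]
So for large $L$ the origin moves to $\pi_1$, provided that
\begin{equation}
\label{eq:move}
\frac{(N+1)\omega-1}{N}>\frac1{n-N}.
\end{equation}

First take $N=1$ and any $\omega\in(1/2,1)$. Then (\ref{eq:move}) holds for large $n$, and the largest off-diagonal row sum tends to $\omega$ as $L\to\infty$. Hence the constant $1/2$ in (\ref{eq:rows}) cannot be increased.

Next, for any $d\geq1$ and $n\geq5$, take $N=\min\{\lceil e^{d/8}\rceil,\lfloor(n-1)/2\rfloor\}\geq2$. The usual Gilbert--Varshamov greedy selection finds $\pi_1$ among the vertices of the cube $\{\pm d^{-1/2}\}^d$. Indeed, two vertices are at distance less than $1$ exactly when their inner product exceeds $1/2$. By Hoeffding's inequality \cite{hoeffding}, the mean of $d$ independent uniform signs exceeds $1/2$ with probability at most $e^{-d/8}$. Each selected vertex therefore excludes at most this fraction of the cube, itself included, and at least $e^{d/8}$ vertices can be selected.

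The value $\omega=2/(N+1)$ satisfies (\ref{eq:move}) because $N<n-N$. As $(N+1)/2\geq\sqrt N$ and $\lfloor(n-1)/2\rfloor\geq n^{1/3}$, a reassignment occurs at the bandwidth
\[
\sigma=\frac1{\log((N+1)/2)}\leq\frac2{\log N}\leq\frac{16\,\Delta^2}{\min\{d,\log n\}}.
\]
Thus Corollary \ref{cor:dimension} is tight up to an absolute constant, already for two clusters.

\section{Conclusion}
We have given a short proof of the bandwidth bound of Ordozgoiti and Belanche Mu\~noz. Below the bound, the open unit ball around a centroid contains the points of its cluster and no others, so no point can move. The proof rests on a row-sum condition whose constant is optimal, and this condition also yields the order of the worst-case threshold in each dimension. Row sums are cheap to compute once the kernel matrix is available, so it may be worth testing whether the largest $\sigma$ satisfying (\ref{eq:rows}) is a good starting value for bandwidth search in practice.

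\section*{Appendix}
\begin{proofc}
In view of Theorem \ref{the:bound} and its proof, it suffices to check (\ref{eq:rows}) when $\sigma\leq\Delta^2/(3d)$. Fix $x\in X$ and list the points as $y_1=x,y_2,\dots,y_n$ in order of increasing distance from $x$. Let $j\geq2$ and $t=\|x-y_j\|/\Delta\geq1$. The open balls of radius $\Delta/2$ around $y_1,\dots,y_j$ are disjoint and lie in the ball of radius $(t+1/2)\Delta$ around $x$. Comparing volumes and applying Bernoulli's inequality, we get
\[
j\leq(1+2t)^d\leq3^{dt}\leq3^{dt^2}.
\]
Since $e^3>3^{5/2}$, it follows that $\kappa(x,y_j)\leq e^{-3dt^2}\leq j^{-5/2}$. Therefore
\[
\sum_{j=2}^n\kappa(x,y_j)\leq2^{-5/2}+\int_2^\infty u^{-5/2}\,du=\frac{7}{12\sqrt2}<\frac12,
\]
which is (\ref{eq:rows}).
\qed
\end{proofc}

\end{document}
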